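\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\noise}{\boldsymbol{\eta}}
\newcommand{\lm}{\lambda_{\rm med}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Convergence Threshold for\\ Iterative Predictive Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we analyze iterative predictive risk optimization (\texttt{I-PRO}), a rule of Benvenuto and Jin that selects the Tikhonov parameter under white Gaussian noise of unknown variance. They proved that the iterates are monotone. We determine the limit and bound the speed of convergence, for arbitrary matrices and with absolute constants. The benchmark is the rule \texttt{PRO}, which knows the signal-to-noise ratio (SNR). When its bias and effective dimension are small, an explicit number $\Gamma$ decides the outcome with high probability: for $\Gamma<1$ the iterates converge geometrically to a single fixed point close to the \texttt{PRO} parameter, and for $\Gamma>1$ they can stay far from it. At fixed SNR, fast convergence to the \texttt{PRO} parameter occurs if and only if \texttt{PRO} is consistent in prediction. We also give a condition under which the SNR estimate is asymptotically efficient and, for spectral discretizations, a necessary and sufficient condition for the regularizing property together with convergence rates.
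\end{abstract}

\section{Introduction}

In this work, we consider the choice of the Tikhonov parameter for a discrete linear inverse problem with white Gaussian noise of unknown variance. Many rules are built on the predictive risk. The unbiased predictive risk estimator, which needs the variance, and generalized cross validation, which does not, minimize estimates of this risk. Their optimality is well studied \cite{Li,Kneip,LiWerner,JahnKirilin}, although such estimators may select far too small a parameter for individual samples \cite{Lucka}. Benvenuto and Jin \cite{BJ} proposed to minimize a lower bound of the risk instead. The resulting rule, predictive risk optimization (\texttt{PRO}), requires the signal-to-noise ratio (SNR). Its iterative version, \texttt{I-PRO}, estimates the SNR from the current residual, applies \texttt{PRO}, and repeats.

The convergence theorem for this scheme, \cite[Theorem 1]{BJ}, states that the iterates are monotone. It gives no rate, does not locate the limit, and does not exclude the limit zero. The experiments in \cite[Section 5]{BJ} suggest much more: on ill-conditioned problems the iteration stops after a few steps, estimates the SNR accurately, and usually reproduces \texttt{PRO}. These observations were left unproved, and the regularizing property and convergence rates were posed as open questions. We know of no later work that settles them. Related fixed point rules have been studied elsewhere. Jin and Zou \cite{JinZou} proved monotone convergence for augmented Tikhonov regularization, and Sanders, Platte and Skeel \cite{Sanders} examined the stability of fixed points for evidence maximization. The works \cite{ChenZhangZou,LingZhang} prove stochastic error bounds for an \emph{a priori} parameter and use them to motivate a residual-based iteration. Timmermans and Alvarez \cite{TA} prove a contraction property at small noise for a map built from the true solution and the true variance.

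Here we analyze the data-driven \texttt{I-PRO} iteration itself. Our main result, Theorem \ref{thm:main}, is nonasymptotic and assumes no decay law for the singular values and no source condition. It replaces monotonicity by geometric convergence to a unique fixed point from all starting values above the median eigenvalue of $AA^*$, and it finds the threshold at which this conclusion fails. We then show that the fixed point has asymptotically the same reconstruction error as \texttt{PRO}, and that its SNR estimate can attain the Cram\'er--Rao bound (Theorem \ref{thm:acc}). At fixed SNR our hypothesis is also necessary (Theorem \ref{thm:iff}), it holds for a broad class of ill-conditioned problems, and all fixed points can be counted (Corollary \ref{cor:count}). Last, for spectral discretizations we characterize the regularizing property and derive rates (Theorems \ref{thm:reg} and \ref{thm:rate}). The benchmark throughout is \texttt{PRO}; we do not claim that either rule adapts to the smoothness of the solution.

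Section \ref{sec:back} recalls the two rules. Section \ref{sec:iter} proves the main result, and Section \ref{sec:acc} studies the accuracy of the limit. Examples are discussed in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

\section{Background and motivation}\label{sec:back}

Let $A\in\mathbb{R}^{n\times m}$ have rank $r$, and suppose that we observe
\[
\g^\eta=\g^\dag+\noise,\qquad \g^\dag=A\f^\dag\ne0,\qquad \noise\sim\mathcal N(0,\sigma^2I),\quad \sigma>0.
\]
The Tikhonov solution is $\f^\eta_\alpha=(A^*A+\alpha I)^{-1}A^*\g^\eta$. Put $\rho=\|\g^\dag\|$ and $h=\sigma^2/\rho^2$, so that the SNR per observation is $1/(nh)$. After rescaling $\f^\dag$ and $\alpha$, we may and do assume $\|A\|=1$.

Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $AA^*$, with orthonormal eigenvectors $\mathbf u_i$. Let $s_i=\sqrt{\lambda_i}$ and $\lm=\lambda_{\lceil n/2\rceil}$. We write $\theta_i=(\g^\dag,\mathbf u_i)$, $z_i=(\noise,\mathbf u_i)$, $y_i=\theta_i+z_i$ and, for $\alpha>0$,
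\[
x_i=\frac{\lambda_i}{\lambda_i+\alpha},\qquad q_i=1-x_i,\qquad w_i=1-q_i^2=x_i(1+q_i).
\]
With $D=\alpha\frac{d}{d\alpha}$, these functions satisfy
\begin{equation}\label{eq:elem}
Dq_i=-Dx_i=x_iq_i,\qquad x_i\le w_i\le2x_i,\qquad x_i\ge\lambda_ix_1,\qquad w_i\ge\lambda_iw_1 .
\end{equation}
In particular, multiplying $\alpha$ by a factor in $[K^{-1},K]$ multiplies each $x_i$ and $q_i$ by a factor in the same interval. We use this fact freely.

The predictive risk is
\[
p(\alpha)=\E\|A\f^\eta_\alpha-\g^\dag\|^2=b(\alpha)^2+\sigma^2\sum_ix_i^2,\qquad b(\alpha)^2=\sum_iq_i^2\theta_i^2\ge q_1^2\rho^2 .
\]
The \texttt{PRO} parameter $\alpha^*$ minimizes the lower bound $T_h(\alpha)=q_1^2+h\sum_ix_i^2$ of $p(\alpha)/\rho^2$. \texttt{I-PRO} estimates $h$ by
\[
\hat h(\alpha)=\frac{R(\alpha)}{nS(\alpha)},\qquad R=\|A\f^\eta_\alpha-\g^\eta\|^2=\sum_iq_i^2y_i^2,\qquad S=\|\g^\eta\|^2-R=\sum_iw_iy_i^2,
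\]
and, starting from $\alpha_0>0$, computes
\begin{equation}\label{eq:ipro}
\alpha_{k+1}=\Phi(\alpha_k),\qquad \Phi(\alpha)=\arg\min_{\alpha'>0}T_{\hat h(\alpha)}(\alpha').
\end{equation}
Both minimizers are unique by Lemma \ref{lem:H} below. We discard the null event that some $y_i$ vanishes.

Monotonicity alone does not make \eqref{eq:ipro} useful. For $A=I$, the minimizer of $T_h$ is $nh$, and so $\Phi(\alpha)=\alpha^2/(1+2\alpha)$. The iterates then decrease to zero whatever the data are. The quantity that rules out such cases is
\begin{equation}\label{eq:eps}
\varepsilon=\frac{b_*^2+\sigma^2d}{M},\qquad\text{where}\quad b_*=b(\alpha^*),\quad d=\sum_ix_i^*,\quad \frac1M=\frac1{n\sigma^2}+\frac1{\rho^2}.
\end{equation}
A star denotes evaluation at $\alpha^*$. The numerator is an upper bound for $p(\alpha^*)$, and $\varepsilon$ compares it with the energies of the noise and of the signal. We also set
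\[
\beta=\frac{b_*}{\rho},\qquad \kappa=\frac{\sigma^2}{M}=\frac1n+h,\qquad N=\min\Big\{n,\frac{\|A^*\g^\dag\|^2}{\sigma^2}\Big\}.
\]
Note that $q_1^*\le\beta\le\sqrt\varepsilon$ and $\kappa N\le2$. Parameters are compared by
\[
\dist(\alpha,\alpha')=\max\{\alpha/\alpha',\alpha'/\alpha\}-1 .
\]
The symbols $O_P$ and $o_P$ denote orders in probability, and $\asymp$ means that the ratio is bounded above and below by positive constants. Unless stated otherwise, $\alpha$ ranges over $(0,\infty)$.

\section{Analysis of the iteration}\label{sec:iter}

\subsection{The \texttt{PRO} function}

The minimizer of $T_h$ is described by the function
\[
H(\alpha)=\frac{q_1^2x_1}{\sum_ix_i^2q_i}.
\]
The equation $H(\alpha^*)=h$ is the optimality condition in \cite{BJ}. The first lemma bounds the slope of $H$, and thereby removes the restrictions on $h$ and $\alpha$ from the uniqueness statements in \cite[Proposition 1]{BJ}.

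\begin{lemma}\label{lem:H}
There hold $1\le D\log H\le1+3q_n\le4$ and $H(\alpha)\le\alpha$. For every $h>0$, the function $T_h$ has the unique global minimizer $\alpha^*=H^{-1}(h)$, and
\begin{equation}\label{eq:var}
h\sum_i(x_i^*)^2\le q_1^*x_1^*\le\min\{\alpha^*,\beta\}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:elem}, $D(q_1^2x_1)=(2-3q_1)q_1^2x_1$ and $D(x_i^2q_i)=(1-3q_i)x_i^2q_i$. Thus $D\log H=1+3(\bar q-q_1)$, where $\bar q\in[q_1,q_n]$ is the average of the $q_i$ with weights $x_i^2q_i$. In particular, $H$ is an increasing bijection of $(0,\infty)$. The identity $DT_h=2(H-h)\sum_ix_i^2q_i$ identifies the minimizer. Since $q_i\ge q_1$, we have $H\le q_1x_1/\sum_ix_i^2\le q_1/x_1=\alpha$, which gives the remaining assertions.
\end{proof}

Hence $\Phi=H^{-1}\circ\hat h$. This map is increasing, because
\begin{equation}\label{eq:slope}
D\log\hat h=\Big(\frac1R+\frac1S\Big)DR,\qquad DR=2\sum_iq_i^2x_iy_i^2>0 .
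\end{equation}
As in \cite{BJ}, it follows that the iterates are monotone. Moreover, by the mean value theorem, for each $\alpha$ there is $t\in[\frac14,1]$ with
\begin{equation}\label{eq:step}
\frac{\Phi(\alpha)}{\alpha}=\Big(\frac{\hat h(\alpha)}{H(\alpha)}\Big)^{t}.
\end{equation}

\subsection{The SNR estimate}

We compare $\hat h$ with the deterministic function $\bar h=\bar R/(n\bar S)$, where
\begin{equation}\label{eq:means}
\bar R=\E R=n\sigma^2+\Delta,\qquad \bar S=\E S=\rho^2-\Delta,\qquad \Delta=b^2-\sigma^2\sum_iw_i .
\end{equation}
For $\alpha\ge\lm$, at least $n/2$ of the $q_i$ are at least $1/2$, and therefore
\begin{equation}\label{eq:Rbar}
b^2+n\sigma^2/8\le\bar R\le b^2+n\sigma^2 .
\end{equation}
The next lemma is a standard type of maximal inequality. The reduction of monotone weights to partial sums comes from the theory of ordered smoothers, see \cite{Kneip}, and the moment bound is of the kind used in \cite{LM}.

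\begin{lemma}\label{lem:ord}
Let $Y_i\sim\mathcal N(\mu_i,\sigma^2)$, $1\le i\le n$, be independent, and let $0<\zeta\le1$ and $L>0$. With probability at least $1-4e^{-L}$, all nonnegative monotone sequences $(v_i)$ satisfy
\[
\Big|\sum_iv_i(Y_i^2-\E Y_i^2)\Big|\le\zeta\sum_iv_i\E Y_i^2+\frac{4\sigma^2L}{\zeta}\max_iv_i .
\]
\end{lemma}
\begin{proof}
By scaling, let $\sigma=1$. For $|t|\le1/4$,
\[
\log\E e^{t(Y_i^2-\E Y_i^2)}=-t-\tfrac12\log(1-2t)+\frac{2t^2\mu_i^2}{1-2t}\le4t^2\E Y_i^2 .
\]
So $\exp\sum_{i\le k}[t(Y_i^2-\E Y_i^2)-4t^2\E Y_i^2]$ is a nonnegative supermartingale in $k$ with initial value one. By Ville's maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Take $t=\pm\zeta/4$, and repeat with the indices reversed. This proves the bound for the indicators of all initial and final segments of $\{1,\dots,n\}$. A nonnegative monotone sequence is a nonnegative combination of such indicators with total weight $\max_iv_i$.
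\end{proof}

\begin{proposition}\label{prop:unif}
Let $0<\delta\le1$. With probability at least $1-4\exp(-\delta^2N/1152)$,
\[
e^{-\delta}\,\bar h(\alpha)\le\hat h(\alpha)\le e^{\delta}\,\bar h(\alpha)\qquad\text{for all }\alpha\ge\lm .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:Rbar}, $\bar R\ge\sigma^2N/8$. By \eqref{eq:elem}, $\bar S\ge\sum_iw_i\theta_i^2\ge w_1\|A^*\g^\dag\|^2\ge w_1\sigma^2N$. Apply Lemma \ref{lem:ord} to the $y_i$ with $\zeta=\delta/6$, $L=\zeta^2N/32$ and the weights $(q_i^2)$ and $(w_i)$. Then $R/\bar R$ and $S/\bar S$ differ from one by at most $\delta/3$. Finally, $(1+\delta/3)/(1-\delta/3)\le1+\delta\le e^\delta$.
\end{proof}

Far above $\alpha^*$, the iteration is governed by
\[
G(\alpha)=\frac{b(\alpha)^2}{n\,(\rho^2-b(\alpha)^2)\,H(\alpha)} .
\]
This is the ratio $\hat h/H$ computed from the exact data. It does not depend on $\sigma$.

\begin{lemma}\label{lem:det}
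Let $\varepsilon\le1/16$, and write $u=\alpha/\alpha^*$. Then the following statements hold.
\begin{itemize}
\item[(i)] $\kappa\le4\varepsilon/3$, $\lm\le\alpha^*/7$ and $N\ge1/(6\sqrt\varepsilon)$.
\item[(ii)] For $u\ge1$, we have $G\le7\min\{u\varepsilon,\beta/(nh)\}$ and
\[
\frac{G}{1+44\sqrt\varepsilon}\le\frac{\bar h}{H}\le G+\frac1u+7\sqrt\varepsilon .
\]
\item[(iii)] For $u\le1$ and $\alpha\ge\lm$, we have $H/\bar h\le8u+16\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j$ be the largest index with $q_j^*\le2\beta$; it exists since $q_1^*\le\beta$. We have $b_*^2\ge4\beta^2\sum_{i>j}\theta_i^2$, and $x_j^*\ge1/2$ because $\beta\le1/4$. Together with \eqref{eq:var}, this gives
\begin{equation}\label{eq:j}
\sum_{i\le j}\theta_i^2\ge\tfrac34\rho^2,\qquad \frac{\alpha^*}{\lambda_j}=\frac{q_j^*}{x_j^*}\le4\beta,\qquad hj\le4\alpha^* .
\end{equation}

\noindent Part (i). The first claim follows from $\kappa d\le\varepsilon$ and $d\ge x_1^*\ge3/4$. The second follows from $x^*_{\lceil n/2\rceil}\le2d/n\le2\varepsilon\le1/8$. For the third, $n\ge1/\kappa\ge3/(4\varepsilon)$, while \eqref{eq:j} and $h\le\alpha^*$ give $\|A^*\g^\dag\|^2/\sigma^2\ge3\lambda_j/(4h)\ge3/(16\beta)$.

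\medskip
\noindent Part (ii). Put $S_0=\rho^2-b^2=\sum_iw_i\theta_i^2$. By \eqref{eq:j}, $S_0\ge\frac34x_j\rho^2$ and $1/x_j\le1+4u\beta$. Also $b\le\rho\min\{1,u\beta\}$. Hence
\[
\frac{b^2}{S_0}\le\tfrac43\min\{1,u\beta\}^2(1+4u\beta)\le7\min\{u\beta,u^2\beta^2\}.
\]
Lemma \ref{lem:H} gives $H\ge uh$. Since $\beta^2/(nh)\le\varepsilon$, the bound on $G$ follows. Further,
\[
\frac{\bar h}{H}\le\frac{b^2+n\sigma^2}{nS_0H}=G+\frac hH\Big(1+\frac{b^2}{S_0}\Big)\le G+\frac1u+7\beta .
\]
For the lower bound we estimate the noise term in $\bar S=S_0+\sigma^2\sum_iw_i$. If $i\le j$, then $x_i/x_j\le x_1/x_j\le1/\lambda_j$. If $i>j$, then $x_i/x_j$ is nonincreasing in $\alpha$, and so is at most $2x_i^*$. By \eqref{eq:j},
\[
\frac{\sigma^2\sum_iw_i}{S_0}\le\frac83\,h\sum_i\frac{x_i}{x_j}\le\frac83\Big(\frac{hj}{\lambda_j}+2hd\Big)\le\frac83(16\beta+2\varepsilon)\le44\sqrt\varepsilon .
\]
As $\bar R\ge b^2$, this proves the lower bound.

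\medskip
\noindent Part (iii). Here $H\le uh$, $\bar R\ge n\sigma^2/8$ and $\bar S\le\rho^2+2\sigma^2d/u\le\rho^2(1+2\varepsilon/u)$. Insert these bounds into $H/\bar h=nH\bar S/\bar R$.
\end{proof}

\subsection{Convergence of the iterative scheme}

We first study the intervals $J_K=[\alpha^*/K,K\alpha^*]$.

\begin{proposition}\label{prop:loc}
There are absolute constants $c_0,C>0$ with the following property. Let $K\ge2$, $L>0$ and $\omega=\varepsilon+\kappa L$, and assume $K^2\omega\le c_0$. Then, with probability at least $1-8e^{-L}$,
\begin{equation}\label{eq:locslope}
0<D\log\Phi\le D\log\hat h\le32K^2\omega\qquad\text{on }J_K,
\end{equation}
the map $\Phi$ has exactly one fixed point $\hat\alpha$ in $J_K$, and
\begin{equation}\label{eq:locdist}
\dist(\hat\alpha,\alpha^*)\le C\big(\varepsilon+\sqrt{\kappa L}\big)\le1 .
\end{equation}
\end{proposition}
\begin{proof}
On $J_K$, $|\Delta|\le K^2b_*^2+2K\sigma^2d\le2K^2\varepsilon M$. Apply Lemma \ref{lem:ord} to the $y_i$ with $\zeta=\sqrt{\kappa L}$, so that $\sigma^2L/\zeta=\zeta M$. Since $M\le\min\{n\sigma^2,\rho^2\}$, \eqref{eq:means} yields
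\begin{equation}\label{eq:RS}
\max\Big\{\Big|\frac{R}{n\sigma^2}-1\Big|,\Big|\frac S{\rho^2}-1\Big|\Big\}\le4K^2\varepsilon+5\zeta\qquad\text{on }J_K .
\end{equation}
At $\alpha^*$ the same bound holds with $K$ replaced by $1$. For small $c_0$ the right side is at most $1/2$, so $1/R+1/S\le2/M$.

Next apply Lemma \ref{lem:ord} to the $z_i$, with $1$ in place of $\zeta$. This gives $\sum_ix_i^*z_i^2\le2\sigma^2d+4\sigma^2L$. Using $y_i^2\le2\theta_i^2+2z_i^2$, we get on $J_K$
\[
DR\le4K^2\Big(b_*^2+\sum_ix_i^*z_i^2\Big)\le16K^2\omega M .
\]
Now \eqref{eq:locslope} follows from \eqref{eq:slope} and Lemma \ref{lem:H}.

For $c_0\le1/64$, the function $\psi(\alpha)=\log(\Phi(\alpha)/\alpha)$ therefore satisfies $D\psi\le-1/2$ on $J_K$. By \eqref{eq:step} and \eqref{eq:RS}, $|\psi(\alpha^*)|\le|\log(\hat h(\alpha^*)/h)|\le20(\varepsilon+\zeta)$. For small $c_0$, it follows that $\psi$ has exactly one zero $\hat\alpha$ in $J_K$ and that $|\log(\hat\alpha/\alpha^*)|\le40(\varepsilon+\zeta)$. This gives \eqref{eq:locdist}.
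\end{proof}

From now on, $\hat\alpha$ denotes the fixed point of $\Phi$ in $J_2$ if there is exactly one, and $\hat\alpha=\alpha^*$ otherwise. We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $A$, $\f^\dag$ and $\sigma$. Let $0<\delta<1$, $\varepsilon\le c\delta^3$ and $2\alpha^*\le\bar\alpha\le\infty$, and put
\[
J=\{\alpha\in(0,\infty):\lm\le\alpha\le\bar\alpha\},\qquad \Gamma=\sup\{G(\alpha):\alpha\in J,\ \alpha\ge\alpha^*\}.
\]
Then the following statements hold with probability at least $1-12\exp(-c\delta^3N)$.
\begin{itemize}
\item[(i)] If $\Gamma<1-\delta$, then $\hat\alpha$ is the only fixed point of $\Phi$ in $J$. For every $\alpha_0\in J$, the {\tt I-PRO} iterates converge to it monotonically, and
\[
\dist(\alpha_{k+1},\hat\alpha)\le(\Gamma+\delta)^{1/4}\dist(\alpha_k,\hat\alpha),\qquad k\ge0 .
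\]
\item[(ii)] If $\Gamma>1+\delta$, then there is $\alpha'\in J$ with $\alpha'\ge\alpha^*/(7\varepsilon)$ such that $\alpha_0\ge\alpha'$ implies $\alpha_k\ge\alpha'$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:unif} with $\delta/4$, and Proposition \ref{prop:loc} with $K=16/\delta$ and $L=c\delta^3N$. Since $\kappa N\le2$, we have $K^2\omega\le768c\delta$. Choose $c$ so small that both propositions and Lemma \ref{lem:det} apply, the total failure probability is at most $12e^{-L}$, and
\[
32K^2\omega\le\delta,\qquad 44\sqrt\varepsilon\le\delta/3,\qquad 16\varepsilon\le\delta/4 .
\]
On the resulting event, $\hat h/\bar h$ and $\bar h/\hat h$ are at most $e^{\delta/4}\le1+\delta/3$ on $J$. Also $\hat\alpha\in J_2\subset J$ by Lemma \ref{lem:det}(i).

\medskip
\noindent Part (i). Let $\gamma=(\Gamma+\delta)^{1/4}<1$ and $\alpha\in J$. As $\Phi$ is increasing, $\Phi(\alpha)$ and $\alpha$ lie on the same side of $\hat\alpha$. We claim that
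\begin{equation}\label{eq:contr}
\dist(\Phi(\alpha),\hat\alpha)\le\gamma\dist(\alpha,\hat\alpha).
\end{equation}
If $\alpha\in J_K$, put $\tau=\dist(\alpha,\hat\alpha)$. By \eqref{eq:locslope}, the left side of \eqref{eq:contr} is at most $(1+\tau)^\delta-1\le\delta\tau\le\gamma\tau$.

If $\alpha>K\alpha^*$, Lemma \ref{lem:det}(ii) gives
\[
\hat h/H\le(1+\delta/3)(\Gamma+\delta/4)\le\Gamma+\delta .
\]
By \eqref{eq:step}, $\Phi(\alpha)\le\gamma\alpha$, and hence $\Phi(\alpha)/\hat\alpha-1\le\gamma(\alpha/\hat\alpha-1)$.

If $\alpha<\alpha^*/K$, Lemma \ref{lem:det}(iii) gives $H/\hat h\le\frac43(\delta/2+16\varepsilon)\le\delta$. By \eqref{eq:step}, $\Phi(\alpha)\ge\alpha/\gamma$, and hence $\hat\alpha/\Phi(\alpha)-1\le\gamma(\hat\alpha/\alpha-1)$.

This proves \eqref{eq:contr}. In particular, $\Phi(\alpha)$ lies between $\alpha$ and $\hat\alpha$, so $\Phi(J)\subset J$, and all assertions of (i) follow.

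\medskip
\noindent Part (ii). Choose $\alpha'\in J$ with $\alpha'\ge\alpha^*$ and $G(\alpha')>1+\delta$. Lemma \ref{lem:det}(ii) gives $\alpha'/\alpha^*\ge1/(7\varepsilon)$ and
\[
\hat h(\alpha')/H(\alpha')\ge(1+\delta)(1+\delta/3)^{-2}>1 .
\]
Thus $\Phi(\alpha')>\alpha'$, and the increasing map $\Phi$ leaves $[\alpha',\infty)$ invariant.
\end{proof}

\begin{remark}
The analysis in \cite{BJ} restricts the minimization to $[0,1/2]$, which replaces $\Phi$ by $\min\{\Phi,1/2\}$. Theorem \ref{thm:main} with $\bar\alpha=1/2$ covers this version. In (i) the restriction is never active, and in (ii) the interval $[\alpha',1/2]$ remains invariant.
\end{remark}

\begin{remark}
By Lemma \ref{lem:det}(ii), $\bar\alpha=\alpha^*/(14\varepsilon)$ always gives $\Gamma\le1/2$. So, for small $\varepsilon$, the failure in (ii) is avoided by starting at $\lm$, or close to zero if $\lm=0$. This choice depends only on $A$.
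\end{remark}

\section{Accuracy of the limit}\label{sec:acc}

We now consider sequences of problems $(A,\f^\dag,\sigma)$, and suppress the index. We need a small ball estimate. Up to the constant it is a special case of the Carbery--Wright inequality \cite{CW}, and we include a short proof.

\begin{lemma}\label{lem:ball}
Let $Z$ be a Gaussian vector, not necessarily centered, with $V=\E\|Z\|^2>0$. Then $\mathbb P(\|Z\|^2\le tV)\le\sqrt{et}$ for $t>0$. Hence both $\|Z\|^2/V$ and $V/\|Z\|^2$ are $O_P(1)$ along any sequence of such vectors.
\end{lemma}
\begin{proof}
After a rotation, the coordinates $Z_i\sim\mathcal N(\mu_i,v_i)$ are independent. For $s>0$, the inequality $e^{-x}\le(1+2x)^{-1/2}$, $x\ge0$, gives
\[
\E e^{-sZ_i^2}=(1+2sv_i)^{-1/2}\exp\Big(-\frac{s\mu_i^2}{1+2sv_i}\Big)\le(1+2s\E Z_i^2)^{-1/2}.
\]
So $\E e^{-s\|Z\|^2}\le(1+2sV)^{-1/2}$. Apply Markov's inequality with $s=1/(2tV)$.
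\end{proof}

\subsection{Comparison with \texttt{PRO}}

We split the error as $\f^\eta_\alpha-\f^\dag=\e_1(\alpha)+\e_2(\alpha)$, where
\[
\e_1(\alpha)=-\alpha(A^*A+\alpha I)^{-1}\f^\dag,\qquad \e_2(\alpha)=(A^*A+\alpha I)^{-1}A^*\noise .
\]

\begin{theorem}\label{thm:acc}
Suppose that $\varepsilon\to0$.
\begin{itemize}
\item[(i)] There holds $\dist(\hat\alpha,\alpha^*)=O_P(\varepsilon+\sqrt\kappa)$ and, for $B=I$ and $B=A$,
\[
\frac{\|B(\f^\eta_{\hat\alpha}-\f^\dag)\|}{\|B(\f^\eta_{\alpha^*}-\f^\dag)\|}=1+O_P(\varepsilon+\sqrt\kappa).
\]
\item[(ii)] If also $\varepsilon=o(\sqrt\kappa)$, then $(2/n+4h)^{-1/2}\log(\hat h(\hat\alpha)/h)$ converges in distribution to $\mathcal N(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i). Proposition \ref{prop:loc}, with $K=2$ and arbitrarily large fixed $L$, gives the bound on $\tau=\dist(\hat\alpha,\alpha^*)$. In an eigenbasis of $A^*A$, replacing $\alpha^*$ by $\hat\alpha$ changes each coordinate of $\e_1$ and $\e_2$ by a relative amount of at most $\tau$. Hence
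\[
\|B(\f^\eta_{\hat\alpha}-\f^\eta_{\alpha^*})\|\le\tau\big(\|B\e_1(\alpha^*)\|+\|B\e_2(\alpha^*)\|\big)=\tau\,O_P(\sqrt V),
\]
where $V=\|B\e_1(\alpha^*)\|^2+\E\|B\e_2(\alpha^*)\|^2=\E\|B(\f^\eta_{\alpha^*}-\f^\dag)\|^2$. Now apply Lemma \ref{lem:ball}.

\medskip
\noindent Part (ii). We have $R(\alpha^*)=\|\noise\|^2+W$ and $S(\alpha^*)=\rho^2+2(\g^\dag,\noise)-W$, where
\[
W=b_*^2+2\sum_i(q_i^*)^2\theta_iz_i-\sum_iw_i^*z_i^2,\qquad \E|W|\le b_*^2+2b_*\sigma+2\sigma^2d\le4\varepsilon M .
\]
The last step uses $d\ge3/4$. Recall that $\kappa\le4\varepsilon/3$; in particular $n\to\infty$ and $h\to0$. By \eqref{eq:locslope}, $\log\hat h(\hat\alpha)-\log\hat h(\alpha^*)=O_P(\varepsilon)$. Expanding the logarithms, with quadratic remainders of order $O_P(\kappa)$, we obtain
\[
\log\frac{\hat h(\hat\alpha)}h=\Big(\frac{\|\noise\|^2}{n\sigma^2}-1\Big)-\frac{2(\g^\dag,\noise)}{\rho^2}+O_P(\varepsilon).
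\]
The second term is $\mathcal N(0,4h)$. Removing the component of $\noise$ along $\g^\dag$ changes the first term by $O_P(1/n)$ and makes it independent of the second. The central limit theorem for $\chi^2_{n-1}$ finishes the proof.
\end{proof}

\begin{remark}
Suppose that the direction $\g^\dag/\rho$ were known. The Fisher information for $(\log\sigma^2,\log\rho^2)$ would be $\mathrm{diag}(n/2,1/(4h))$, and the Cram\'er--Rao bound for $\log h$ would be $2/n+4h$. In case (ii), {\tt I-PRO} attains this asymptotic variance without knowing the direction.
\end{remark}

\subsection{Fixed signal-to-noise ratio}

The experiments in \cite{BJ} increase $n$ at a prescribed SNR. In this regime the hypotheses of Theorem \ref{thm:main}(i) reduce to a single condition, which is also necessary. By a \emph{selection} we mean random numbers $\tilde\alpha>0$ that are fixed points of $\Phi$ with probability tending to one.

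\begin{theorem}\label{thm:iff}
Let $n\to\infty$, $nh\asymp1$ and $\bar\alpha=\infty$. The following statements are equivalent.
\begin{itemize}
\item[(a)] {\tt PRO} is consistent in prediction, that is, $p(\alpha^*)/\rho^2\to0$.
\item[(b)] $\varepsilon\to0$ and $\Gamma\to0$.
\item[(c)] Some selection satisfies $\tilde\alpha/\alpha^*\to1$ and $\Phi'(\tilde\alpha)\to0$ in probability.
\item[(d)] Some selection satisfies $\|A\f^\eta_{\tilde\alpha}-\g^\dag\|=o_P(\rho)$.
\end{itemize}
If they hold, then with probability tending to one, {\tt I-PRO} converges to $\hat\alpha$ from every $\alpha_0\ge\lm$, with a contraction factor that tends to zero.
\end{theorem}
\begin{proof}
Throughout, $\rho^2\asymp n\sigma^2\asymp M$ and $R+S=\|\g^\eta\|^2=(\rho^2+n\sigma^2)(1+o_P(1))$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\begin{equation}\label{eq:d}
(d/n)^2\le q_1^*x_1^*/(nh)\le\beta/(nh).
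\end{equation}

\noindent (a)$\Rightarrow$(b). We have $\beta\to0$, so $\varepsilon\to0$ by \eqref{eq:d}. Then $\Gamma\le7\beta/(nh)\to0$ by Lemma \ref{lem:det}(ii).

\medskip
\noindent (b)$\Rightarrow$(c), (d). Take $\tilde\alpha=\hat\alpha$. At a fixed point $\Phi'=D\log\Phi$, so Proposition \ref{prop:loc} with $K=2$ and $L=\kappa^{-1/2}$ gives (c). Since $p(\alpha^*)\le\varepsilon\rho^2$, Theorem \ref{thm:acc}(i) gives (d). The last assertion of the theorem follows from Theorem \ref{thm:main} with $\delta=\varepsilon^{1/8}$, because $\delta^3N\to\infty$ by Lemma \ref{lem:det}(i).

\medskip
\noindent (c)$\Rightarrow$(a). By Lemma \ref{lem:H} and \eqref{eq:slope}, at a fixed point
\[
\Phi'\ge\tfrac14(1/R+1/S)DR\ge DR/\|\g^\eta\|^2 .
\]
Replacing $\tilde\alpha$ by $\alpha^*$ changes each of $R$, $S$, $DR$ and $H$ by a factor $1+o_P(1)$. Therefore
\[
\sum_i(q_i^*)^2x_i^*y_i^2=o_P(n\sigma^2),\qquad \hat h(\alpha^*)=h(1+o_P(1)).
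\]
The first relation and Lemma \ref{lem:ball} give $\sum_i(q_i^*)^2x_i^*=o(n)$. Hence
\[
(q_1^*x_1^*)^2\le(q_1^*)^2x_1^*=h\sum_i(x_i^*)^2q_i^*\le h\Big(n\sum_i(q_i^*)^2x_i^*\Big)^{1/2}\to0,
\]
and $d=o(n)$ by \eqref{eq:d}. The second relation and the formula for $R+S$ give $R(\alpha^*)=n\sigma^2(1+o_P(1))$. Since $\operatorname{Var}R\le4\sigma^2\bar R=O(n\sigma^4)$, \eqref{eq:means} shows that $\Delta(\alpha^*)=o(n\sigma^2)$. Thus $p(\alpha^*)\le b_*^2+\sigma^2d\le\Delta(\alpha^*)+3\sigma^2d=o(\rho^2)$.

\medskip
\noindent (d)$\Rightarrow$(a). By the triangle inequality, $R(\tilde\alpha)=n\sigma^2(1+o_P(1))$, and so $S(\tilde\alpha)=\rho^2(1+o_P(1))$. The fixed point equation $H=\hat h$ and Lemma \ref{lem:H} give $\tau=\dist(\tilde\alpha,\alpha^*)=o_P(1)$. As $\|A(\f^\eta_{\tilde\alpha}-\f^\eta_{\alpha^*})\|\le\tau\|\g^\eta\|$, we get $\|A\f^\eta_{\alpha^*}-\g^\dag\|=o_P(\rho)$. Lemma \ref{lem:ball} now gives (a).
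\end{proof}

Next we verify (a) for ill-conditioned problems, and describe the iteration below $\lm$.

\begin{corollary}\label{cor:count}
Let $n\to\infty$, $nh\asymp1$ and $\|\f^\dag\|=O(\rho)$. Assume that $\#\{i:s_i>t\}=o(n)$ for every $t>0$.
\begin{itemize}
\item[(i)] Then $\alpha^*\to0$, and all statements of Theorem \ref{thm:iff} hold.
\item[(ii)] If also $\|A\|_F^2=o(\sqrt n)$, the following holds with probability tending to one. For $r<n$, $\hat\alpha$ is the only positive fixed point, and it attracts every $\alpha_0>0$. For $r=n$, there is exactly one further positive fixed point $\check\alpha$, and $\check\alpha<\lambda_n/4$. The iterates then tend to $\hat\alpha$ if $\alpha_0>\check\alpha$, and to zero if $\alpha_0<\check\alpha$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i). For fixed $\alpha$ we have $\sum_ix_i^2q_i=o(n)$, so $H(\alpha)/h\to\infty$. Hence $\alpha^*\to0$. Since $q_i^2\lambda_i\le\alpha/4$, we get $\beta^2\le\alpha^*\|\f^\dag\|^2/(4\rho^2)\to0$. By \eqref{eq:var}, $p(\alpha^*)/\rho^2\le\beta^2+\beta\to0$.

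\medskip
\noindent Part (ii). By (i), it remains to treat $\alpha\le\lm$ when $\lm>0$. Let $F=\|A\|_F^2$ and $l=\lceil n/2\rceil$. At $\alpha=\lambda_l$,
\[
\sum_ix_i^2q_i\ge\frac{\lambda_l}8\sum_{i\le l}\frac1{\lambda_i}\ge\frac{\lambda_ll^2}{8F},\qquad\text{so}\qquad H(\lambda_l)\le\frac{8F\lambda_l}{l^2}\le\frac{64F^2}{n^3}.
\]
For $\alpha\ge\lambda_n/4$ we have $R\ge y_n^2/25$. Consequently, for all positive $\alpha\in[\lambda_n/4,\lm]$,
\[
\frac{\hat h}H\ge\frac{n^2y_n^2}{1600F^2\|\g^\eta\|^2}.
\]
The right side tends to infinity in probability, because $\|\g^\eta\|^2=O_P(n\sigma^2)$, $\mathbb P(|y_n|\le t\sigma)\le t$ and $F^2=o(n)$. So $\Phi(\alpha)>\alpha$ on this interval with probability tending to one. This settles the case $r<n$, where $\lambda_n=0$.

If $r=n$ and $\alpha<\lambda_n/4$, then all $q_i<1/5$. Hence $D\log\hat h\ge DR/R>8/5>D\log H$. So $\hat h/H$ is strictly increasing there. It tends to zero as $\alpha\to0$, since $\hat h=O(\alpha^2)$ and $H(\alpha)/\alpha$ has a positive limit. Thus it equals one at exactly one point $\check\alpha$. The claims about the iterates follow from their monotonicity.
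\end{proof}

\subsection{Regularizing property and convergence rates}

To study the error in the solution, we discretize an injective compact operator along its singular system. Fix sequences $1=s_1\ge s_2\ge\dots>0$ with $s_i\to0$, and $0\ne(f_i)\in\ell^2$. The $n$th problem has
\[
A=\mathrm{diag}(s_1,\dots,s_n),\qquad \f^\dag=(f_1,\dots,f_n),\qquad \sigma=\sigma_n .
\]
Thus $\rho\asymp1$ for large $n$. Fix $\alpha_0\in(0,1]$, let $\alpha_\infty\in[0,\infty]$ be the limit of \eqref{eq:ipro}, and put $\mathcal E_n=\|\f^\eta_{\alpha_\infty}-\f^\dag\|$. Here $\f^\eta_0=A^{-1}\g^\eta$ and $\f^\eta_\infty=0$.

\begin{theorem}\label{thm:reg}
Let $n\sigma^2\asymp1$. Then $\mathcal E_n\to0$ in probability if and only if
\begin{equation}\label{eq:crit}
\Lambda_n:=\frac1{ns_n}\sum_{i=1}^n\frac{s_i^4}{(s_i^2+s_n)^3}\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
By Corollary \ref{cor:count}(i), $\alpha^*\to0$, and $\alpha_\infty=\hat\alpha$ with probability tending to one. Dominated convergence gives $\|\e_1(\alpha^*)\|\to0$. By Theorem \ref{thm:acc}(i) and Lemma \ref{lem:ball}, $\mathcal E_n\to0$ in probability if and only if
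\[
V_n:=\E\|\e_2(\alpha^*)\|^2=\sigma^2\sum_i\frac{\lambda_i}{(\lambda_i+\alpha^*)^2}=\frac{\sigma^2}{\alpha^*}\sum_ix_i^*q_i^*\to0 .
\]
Moreover, $nH(s_n)=(1+s_n)^{-3}/\Lambda_n$. By Lemma \ref{lem:H}, \eqref{eq:crit} is therefore equivalent to $s_n/\alpha^*\to0$.

For large $n$ we have $\lm\le\alpha^*$, and the indices $i\ge\lceil n/2\rceil$ give $V_n\ge n\sigma^2(s_n/\alpha^*)^2/8$. This proves necessity.

For sufficiency, write $H_n$, $h_n$ and $\alpha^*_{(n)}$ for the quantities of the $n$th problem. Fix $t\in(0,1)$ and let $l=\lceil tn\rceil$. Since $h\sum_i(x_i^*)^2q_i^*\le(\alpha^*)^2$, the Cauchy--Schwarz inequality bounds the first $l$ terms of $V_n$ by $\sigma^2\sqrt{l/h}=\rho\sigma\sqrt l$. The remaining terms sum to at most $n\sigma^2(s_l/\alpha^*_{(n)})^2$. Now $H_n\le H_l$, so $H_n(\alpha^*_{(l)})\le h_l\le C_th_n$ for a constant $C_t\ge1$. Lemma \ref{lem:H} gives $\alpha^*_{(l)}\le C_t\alpha^*_{(n)}$, and hence $s_l/\alpha^*_{(n)}\le C_ts_l/\alpha^*_{(l)}\to0$. Thus $\limsup_nV_n\le C\sqrt t$ with $C$ independent of $t$. Let $t\to0$.
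\end{proof}

The last result assumes no relation between $n$ and $\sigma$.

\begin{theorem}\label{thm:rate}
Let $s_i\asymp i^{-a}$ with $a>1/2$, and let $n\to\infty$ and $\sigma\to0$.
\begin{itemize}
\item[(i)] If $\sum_if_i^2/s_i^2<\infty$, then $\mathcal E_n=O_P\big(\sigma^{2a/(4a+1)}+n^{-a}\big)$.
\item[(ii)] If $|f_i|\asymp i^{-\mu-1/2}$ with $0<\mu<a$, then, with probability tending to one,
\[
\mathcal E_n\asymp\max\big\{\sigma^{2\mu/(4a+1)},\ n^{-\mu/(2a-2\mu+1)}\big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Here constants may depend on the sequences $(s_i)$ and $(f_i)$. Put $\nu=1/(2a)$ and $\alpha_\sigma=\sigma^{2/(2+\nu)}$. For $\lm\le\alpha\le1$, splitting the sums at $i\asymp\alpha^{-\nu}$ gives $\sum_ix_i\asymp\sum_ix_i^2q_i\asymp\alpha^{-\nu}$. Hence $H\asymp\alpha^{2+\nu}$ and $\bar S\asymp1+\sigma^2\alpha^{-\nu}$. Since $N\to\infty$, Proposition \ref{prop:unif} and \eqref{eq:Rbar} show that, with probability tending to one,
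\begin{equation}\label{eq:ratio}
\frac{\hat h}H\asymp\frac{\sigma^2+b^2/n}{\alpha^{2+\nu}(1+\sigma^2\alpha^{-\nu})}\qquad\text{uniformly for }\lm\le\alpha\le1 .
\end{equation}
We work on this event. Note that $\sigma^2\alpha_\sigma^{-\nu}\to0$. We use two consequences of monotonicity, valid for $0<\alpha'\le\alpha_0$. If $\hat h(\alpha')>H(\alpha')$, then $\alpha_\infty\ge\alpha'$. If $\hat h<H$ on $[\alpha',1]$, then $\alpha_\infty\le\alpha'$.

We first show that
\begin{equation}\label{eq:e2}
\|\e_2(\alpha_\infty)\|^2=O_P(\alpha_\sigma).
\end{equation}
The norm $\|\e_2(\alpha)\|$ decreases in $\alpha$. Let $c_1>0$ be a small constant. If $c_1\alpha_\sigma\ge\lm$, then \eqref{eq:ratio} gives $\alpha_\infty\ge c_1\alpha_\sigma$, and $\E\|\e_2(c_1\alpha_\sigma)\|^2\le C\sigma^2\alpha_\sigma^{-1-\nu}=C\alpha_\sigma$. Otherwise $n\le C\alpha_\sigma^{-\nu}$, and $\E\|\e_2(0)\|^2\le C\sigma^2n^{2a+1}\le C\alpha_\sigma$. This proves \eqref{eq:e2}.

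\medskip
\noindent Part (i). The assumption gives $b^2\le C\alpha^2$ and $\|\e_1(\alpha)\|^2\le C\alpha$. By \eqref{eq:ratio}, $\hat h/H\le C((\alpha_\sigma/\alpha)^{2+\nu}+\alpha^{-\nu}/n)$, so $\alpha_\infty\le C(\alpha_\sigma+n^{-2a})$. Combine this with \eqref{eq:e2}.

\medskip
\noindent Part (ii). The same splitting gives $b^2\asymp\alpha^{1+\mu/a}$ and $\|\e_1(\alpha)\|^2\asymp\alpha^{\mu/a}$ for $\lm\le\alpha\le1$. Put
\[
\chi=1+\nu-\mu/a>\nu,\qquad \alpha_\circ=\max\{\alpha_\sigma,n^{-1/\chi}\}.
\]
Then $\lm=o(\alpha_\circ)$. For $\alpha\le1$ above any fixed multiple of $\alpha_\circ$ and large $n$, \eqref{eq:ratio} becomes
\[
\hat h/H\asymp(\alpha_\sigma/\alpha)^{2+\nu}+(n^{-1/\chi}/\alpha)^{\chi},
\]
with constants independent of that multiple. Hence $\alpha_\infty\asymp\alpha_\circ$ and $\|\e_1(\alpha_\infty)\|^2\asymp\alpha_\circ^{\mu/a}$. Since $\alpha_\sigma=o(\alpha_\circ^{\mu/a})$, the term \eqref{eq:e2} is negligible. So $\mathcal E_n\asymp\alpha_\circ^{\mu/(2a)}$, which is the assertion.
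\end{proof}

\section{Examples and discussions}\label{sec:ex}

\subsection{Failure of global convergence}

Both cases of Theorem \ref{thm:main} occur. Corollary \ref{cor:count} supplies examples for (i). For (ii), let $r=2$, $\lambda_2=1/(8n)$ and $\g^\dag=\mathbf u_2$. Since $H(1/2)\le1/2$,
\[
G(1/2)\ge\frac1{2n\lambda_2(1+\lambda_2)}>2 .
\]
As $\sigma\to0$ with $n$ fixed, both $\alpha^*$ and $b_*$ are $O(\sigma^2)$, and $d\to2$. So $\varepsilon\to2/n$, and eventually $N=n$. For large $n$ and small $\sigma$, the iteration thus has, with high probability, an attracting fixed point close to $\alpha^*$, and yet does not reach it from $\alpha_0=1/2$.

Corollary \ref{cor:count}(ii) shows that the fixed point need not be unique in $(0,1/2]$ even for well-behaved problems. The uniqueness in \cite[Proposition 1]{BJ} concerns the minimizer of $T_h$ for a given $h$, and does not extend to the fixed point equation.

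\subsection{Decay of the singular values}

Condition \eqref{eq:crit} does not involve the solution. It holds whenever $s_i=O(1/i)$, because then $ns_n$ is bounded and the sum tends to $\sum_is_i^{-2}=\infty$ by Fatou's lemma. This includes severely ill-posed problems.

No weaker decay bound suffices in general. Let $1=t_1\ge t_2\ge\dots>0$, with $t_i\to0$ and $\sup_iit_i=\infty$. Put $n_0=1$. Inductively choose $n_j>n_{j-1}$ with $n_jt_{n_j}\ge\sum_{i\le n_{j-1}}s_i^{-2}$, and set $s_i=t_{n_j}$ for $n_{j-1}<i\le n_j$. Then $s_i\le t_i$ for all $i$, but $\Lambda_{n_j}\le2$.

For $s_i\asymp i^{-a}$, split the sum in \eqref{eq:crit} at $i\asymp\sqrt n$. Then $\Lambda_n$ is of order $n^{2a-1/2}$, $\log n$ or $1$, according as $a>1/4$, $a=1/4$ or $0<a<1/4$. So at fixed SNR, \texttt{I-PRO} is regularizing for such operators exactly when $a\ge1/4$.

\subsection{High signal-to-noise ratio}

In Theorem \ref{thm:rate}(i), the first term is the minimax rate in white noise over the ellipsoids $\sum_ii^{2a}f_i^2\le\mathrm{const}$ \cite{Cavalier}. The second is the order of the error made by truncating these ellipsoids to $n$ coordinates.

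For the rougher solutions in part (ii), the error stops decreasing with $\sigma$ once the SNR $1/(nh)$ exceeds the order $n^{(2a+2\mu)/(2a-2\mu+1)}$. The residual is then dominated by bias, which \texttt{I-PRO} counts as noise. This agrees qualitatively with \cite[Table 3]{BJ}: for parallel beam tomography, the two rules have equal efficiency at 10 dB, but at 30 dB the efficiencies are $68.2\%$ for \texttt{PRO} and $52.1\%$ for \texttt{I-PRO}.

\section{Conclusion}\label{sec:concl}

In this work, we have strengthened the monotonicity theorem for \texttt{I-PRO} to a nonasymptotic theorem on geometric convergence, with the sharp threshold $\Gamma=1$. We have shown that the fixed point reproduces \texttt{PRO}, under a condition that is also necessary at fixed SNR, and we have obtained the regularizing property and rates for spectral discretizations. The absolute constants were not optimized, and they are too conservative to certify small examples. The critical case $\Gamma=1$ and the extension to other linear filters remain open.

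\begin{thebibliography}{99}
\small
\bibitem{BJ} F.~Benvenuto and B.~Jin. A parameter choice rule for Tikhonov regularization based on predictive risk. \emph{Inverse Problems}, 36, 2020. Numbering refers to arXiv:1912.13004.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
\bibitem{Cavalier} L.~Cavalier. Nonparametric statistical inverse problems. \emph{Inverse Problems}, 24:034004, 2008.
\bibitem{ChenZhangZou} Z.~Chen, W.~Zhang, and J.~Zou. Stochastic convergence of regularized solutions and their finite element approximations to inverse source problems. \emph{SIAM J. Numer. Anal.}, 60:751--780, 2022.
\bibitem{JahnKirilin} T.~Jahn and M.~Kirilin. Convergence of generalized cross-validation with applications to ill-posed integral equations. arXiv:2506.14558, 2025.
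\bibitem{JinZou} B.~Jin and J.~Zou. Augmented Tikhonov regularization. \emph{Inverse Problems}, 25:025001, 2009.
\bibitem{Kneip} A.~Kneip. Ordered linear smoothers. \emph{Ann. Statist.}, 22:835--866, 1994.
\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
\bibitem{LiWerner} H.~Li and F.~Werner. Empirical risk minimization as parameter choice rule for general linear regularization methods. arXiv:1703.07809.
\bibitem{Li} K.-C.~Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Ann. Statist.}, 14:1101--1112, 1986.
\bibitem{LingZhang} D.-P.~Ling and W.~Zhang. Stochastic convergence analysis for large-scale linear discrete ill-posed problems. arXiv:2605.18259, 2026.
\bibitem{Lucka} F.~Lucka, K.~Proksch, C.~Brune, N.~Bissantz, M.~Burger, H.~Dette, and F.~W\"ubbeling. Risk estimators for choosing regularization parameters in ill-posed problems -- properties and limitations. \emph{Inverse Probl. Imaging}, 12:1121--1155, 2018.
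\bibitem{Sanders} T.~Sanders, R.~B. Platte, and R.~D. Skeel. Effective new methods for automated parameter selection in regularized inverse problems. arXiv:1812.11449.
\bibitem{TA} J.~Timmermans and S.~A. Alvarez. Optimal ridge regularization revisited. arXiv:2605.28679, 2026.
\end{thebibliography}

\end{document}
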